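\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\BoA}{\mathrm{BoA}}

\title{A Short Proof of the Basin Bound for Pure Defection\\ in the Repeated Prisoner's Dilemma with Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider replicator dynamics in the repeated Prisoner's Dilemma where agents follow action sequences of length $m$, discount at rate $\gamma$, and restart whenever their actions differ. Russell, Leung and Turrini proved that, for fixed stage payoffs, the relative volume of the basin of pure defection tends to zero as $m\to\infty$ and $\gamma\to1$. We give a simpler proof with the same quantitative bound. It examines each trajectory in the basin at a single instant, and needs neither an invariant region nor a probabilistic model of the simplex. The same argument covers all payoff-monotone dynamics. For replicator dynamics, we also show that pure defection goes extinct from a set of initial states whose relative volume tends to one in the same limit.
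\end{abstract}

\section{Introduction}

In online markets and other anonymous settings, an agent who exploits a partner can walk away and find another. Cooperation can survive this freedom if beginning a new relationship is costly. Repeated games with restarts \cite{berker} build in such a cost: partners pass through a ``hazing period'' of low rewards before they cooperate, and any disagreement sends them back to its start.

In the Prisoner's Dilemma, pure defection remains an equilibrium under this mechanism, so it matters how many initial populations are drawn to it. Russell, Leung and Turrini \cite[Theorem~6]{russell} showed that, under replicator dynamics, their proportion vanishes as sequences become long and agents become patient. Their proof derives a separating hyperplane in closed form, shows that one side of it is positively invariant, and measures that side by integrating over exponential random variables. In this paper, we reach the same conclusion with less.

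\textbf{Contribution.}
We keep their idea of comparing pure defection with the sequence that cooperates only at its last step. If the population converges to pure defection, the cooperator's share of this pair must peak at some time. At that instant the cooperator cannot be earning more than the defector, which forces the peak to be low. The initial share is no higher than the peak, and this bounds the basin. The argument proves the theorem for all fixed payoffs $T>R>P>S$, with no condition linking the rates at which $m\to\infty$ and $\gamma\to1$, and it uses no result of \cite{russell}. We then extend it to payoff-monotone dynamics and, for replicator dynamics, strengthen non-convergence to extinction.

\textbf{Paper Structure.}
Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:ext} gives the two extensions, and Section~\ref{sec:disc} compares the argument with the original.

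\section{Related Literature}\label{sec:lit}

Berker and Conitzer \cite{berker} formalised repeated games with restarts and studied the computation of optimal equilibria. Fleischmann, Fragkia and Berker \cite{fleischmann} treated the asymmetric case. The population model and the theorem considered here are due to Russell, Leung and Turrini \cite{russell}, whose proof is the only earlier one we know. Also theirs are the choice of the last-step cooperator, the observation that all other sequences cancel when it is compared with pure defection, and the value of the resulting bound.

In the repeated Prisoner's Dilemma without restarts, Dal B\'o and Fr\'echette \cite{frechette} related observed cooperation to basin sizes in the game between always-defect and grim-trigger. Dal B\'o and Pujals \cite{pujals} showed that always-defect has no uniformly large basin when players are patient and mistakes are rare. For other games, basin volumes have been estimated through invariant regions \cite{panageas,hirota}. Golman and Page \cite{golman} showed that basins can depend heavily on the learning rule once there are three strategies.

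The devices we use are classical. Shifting payoffs by a constant and differentiating quotients of frequencies are textbook practice \cite{hofbauer}, testing an equation at an extremum is the usual maximum-principle argument, and comparing volumes slice by slice is Cavalieri's principle.

\section{Preliminaries}\label{sec:prelim}

We recall the game and the dynamics of \cite{russell}.

\subsection{The Game with Restarts}

In each round, two agents choose between cooperation $C$ and defection $D$. Each receives $R$ if both cooperate and $P$ if both defect. Otherwise the defector receives $T$ and the cooperator $S$. The payoffs $T>R>P>S$ are fixed throughout; \cite{russell} takes $S=0$.

A strategy is a sequence $s\in\{C,D\}^m$ whose last action repeats indefinitely. Partners advance through their sequences while their actions agree, and both return to the first position after a round of disagreement. For $\gamma\in(0,1)$, the payoff of $s$ against $u$ is
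\[
A(s,u)=\sum_{n\ge1}\gamma^{n-1}b_n(s,u),
\]
where $b_n(s,u)$ is the reward of $s$ in round $n$. This is the matrix of \cite[Equation~(3)]{russell}, with the series left unsummed.

\subsection{Replicator Dynamics and Basins}

A population is a point $\x$ of the simplex $\Delta$ of probability vectors on $\{C,D\}^m$. It evolves by the replicator equation \cite{taylor},
\begin{equation}\label{eq:rep}
\dot x_s=x_s\big[(A\x)_s-\x^{\top}A\x\big].
\end{equation}
Positive coordinates stay positive, since $x_s(t)$ is $x_s(0)$ times an exponential.

\begin{definition}
The basin of attraction $\BoA(s)$ is the set of initial states in $\Delta$ from which $x_s(t)\to1$. We write $|\BoA(s)|$ for its volume divided by the volume of $\Delta$.
\end{definition}

The boundary of $\Delta$ has zero volume, so only interior initial states need to be considered.

\section{The Basin of Pure Defection}\label{sec:main}

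In this section, we prove the theorem. Following \cite{russell}, consider pure defection and the last-step cooperator,
\[
s_D=(D,\dots,D,D),\qquad s_{LC}=(D,\dots,D,C),
\]
with frequencies $x_D$ and $x_{LC}$. Put
\[
N=1+\gamma+\dots+\gamma^{m-1},\qquad g=N(R-P)-(T-P),\qquad \ell=P-S>0 .
\]
Up to a common factor, an agent who switches from $s_D$ to $s_{LC}$ gains $g$ against $s_{LC}$ and loses $\ell$ against $s_D$.

\begin{lemma}\label{lem:gap}
There is $w=w(m,\gamma)>0$ such that $(A\x)_{LC}-(A\x)_D=w\,(g\,x_{LC}-\ell\,x_D)$ on $\Delta$.
\end{lemma}

\begin{proof}
Any third sequence cooperates before position $m$ and so forces a restart before $s_D$ and $s_{LC}$ differ. Hence the two earn the same against it.

Subtract $P$ from every stage payoff, which changes no payoff difference. Now $s_D$ earns nothing against itself. A match between $s_D$ and $s_{LC}$ pays only in rounds $m,2m,3m,\dots$. If $w$ is the total discount weight of these rounds, then $s_D$ earns $w(T-P)$ and $s_{LC}$ earns $-w\ell$. Against itself, $s_{LC}$ receives $R-P$ in each of these rounds and in the $m-1$ rounds following each, for a total of $wN(R-P)$.
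\end{proof}

We apply this identity at one instant of each trajectory.

\begin{theorem}\label{thm:main}
Fix $T>R>P>S$. Under replicator dynamics,
\[
|\BoA(s_D)|\le\theta:=\frac{\ell}{g+\ell}\qquad\text{whenever } g\ge0 .
\]
Consequently, $|\BoA(s_D)|\to0$ as $m\to\infty$ and $\gamma\to1$, at any relative rates.
\end{theorem}

\begin{proof}
Let $y=x_{LC}/(x_{LC}+x_D)$. Along an interior trajectory, \eqref{eq:rep} and the quotient rule give
\begin{equation}\label{eq:share}
\dot y=y(1-y)\big[(A\x)_{LC}-(A\x)_D\big].
\end{equation}
Suppose the trajectory converges to $s_D$. Then $y(t)$ is positive and tends to $0$, so it attains its maximum at some $t^*\ge0$, where $\dot y(t^*)\le0$. By \eqref{eq:share} and Lemma~\ref{lem:gap}, $g\,y\le\ell\,(1-y)$ at $t^*$. Therefore
\[
y(0)\le y(t^*)\le\theta .
\]
Fixing all coordinates except $x_{LC}$ and $x_D$ cuts the interior of $\Delta$ into parallel segments, along each of which $y$ runs linearly from $0$ to $1$. The basin occupies at most a fraction $\theta$ of every segment, and hence at most a fraction $\theta$ of $\Delta$.

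Finally, $N\ge k\gamma^k$ whenever $m\ge k$. As $k$ is arbitrary, $N\to\infty$ when $m\to\infty$ and $\gamma\to1$. Thus $g\to\infty$ and $\theta\to0$.
\end{proof}

This establishes Theorem~6 of \cite{russell} in full. When $S=0$, the ratio $g/\ell$ equals their separatrix parameter $\varphi$, so $\theta$ is exactly the bound $1/(1+\varphi)$ reached in their proof.

\section{Other Learning Rules and Extinction}\label{sec:ext}

We now draw two further conclusions from the same argument. Neither is needed for Theorem~\ref{thm:main}.

\subsection{Payoff-Monotone Dynamics}

Russell, Leung and Turrini raise the question of how the learning rule affects basin sizes \cite[Section~5.2]{russell}. Our proof uses only the sign of $\dot y$, so it applies to the monotone dynamics of Samuelson and Zhang \cite{samuelson}.

\begin{definition}
A dynamics $\dot x_s=x_sf_s(\x)$ on $\Delta$, with Lipschitz growth rates satisfying $\sum_sx_sf_s(\x)=0$, is payoff-monotone if $(A\x)_s>(A\x)_u$ implies $f_s(\x)>f_u(\x)$.
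\end{definition}

\begin{proposition}\label{prop:mono}
Theorem~\ref{thm:main} holds, with the same $\theta$, for any choice of payoff-monotone dynamics at each $(m,\gamma)$.
\end{proposition}

\begin{proof}
Positive coordinates again stay positive, and \eqref{eq:share} becomes $\dot y=y(1-y)(f_{LC}-f_D)$. At the maximum of $y$ we have $f_{LC}\le f_D$, and so $(A\x)_{LC}\le(A\x)_D$. The rest of the proof is unchanged.
\end{proof}

\subsection{Extinction of Pure Defection}

A population outside $\BoA(s_D)$ could in principle keep a positive fraction of pure defectors. Under replicator dynamics, this cannot happen when the initial share exceeds $\theta$.

\begin{proposition}\label{prop:ext}
Let $g\ge0$. Every interior solution of \eqref{eq:rep} with $y(0)>\theta$ satisfies $x_D(t)\to0$. These initial states have relative volume $1-\theta$.
\end{proposition}

\begin{proof}
The volume follows from the slicing in Theorem~\ref{thm:main}. Lemma~\ref{lem:gap} can be written as
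\[
(A\x)_{LC}-(A\x)_D=w(g+\ell)(x_{LC}+x_D)(y-\theta).
\]
At a maximiser of $y$ on $[0,t]$ we have $y\ge y(0)>\theta$, and so $\dot y>0$ by \eqref{eq:share}. The maximiser must therefore be $t$, which gives $y(t)\ge y(0)$. With $\delta=w(g+\ell)(y(0)-\theta)>0$, it follows that
\[
\frac{d}{dt}\,\frac{x_D}{x_{LC}}=-\frac{x_D}{x_{LC}}\big[(A\x)_{LC}-(A\x)_D\big]\le-\delta\,x_D .
\]
The ratio stays positive, so $\int_0^\infty x_D\,dt<\infty$. By \eqref{eq:rep}, $\dot x_D$ is bounded, and a non-negative integrable function with bounded derivative tends to zero.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} dispenses with three parts of the original argument. The main one is the positive invariance of a region \cite[Proposition~5]{russell}, which rests on checking the vector field along the region's boundary and on Lipschitz continuity. We use only the fact that a function is not increasing at its maximum. Next, the simplification of a quotient of geometric series \cite[Appendix~A]{russell} disappears, because the hazing rounds pay nothing once rewards are measured from $P$. Lastly, the representation of the uniform distribution by exponential variables, and the integral that follows it, give way to the length of a segment.

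Our results concern pure defection only. They do not identify which sequences survive, and we do not claim that $\theta$ is the true order of the basin's volume. The comparison involves just two of the $2^m$ sequences, and future work could ask how much further the remaining cooperators shrink the basin.

\end{document}
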